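\documentclass[12pt,onecolumn]{IEEEtran}
\usepackage{amsmath,amssymb,amsthm,cite}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{definition}{Definition}
\newtheorem{example}{Example}
\theoremstyle{remark}
\newtheorem{remark}{Remark}
\def\eps{\epsilon}
\def\X{{\mathcal X}}
\def\Y{{\mathcal Y}}
\def\RR{{\mathbb R}}
\def\ZZ{{\mathbb Z}}
\def\QQ{{\mathbb Q}}
\def\EE{{\mathbb E}}
\allowdisplaybreaks

\begin{document}

\title{The Exact Super-Exponential Decay of Leakage for Deterministic Privacy Filters}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
We study deterministic filters that act on $n$ conditionally independent observations $Y^n$ of a private variable $X$. Asoodeh, Alajaji and Linder showed that such filters can reach a min-entropy rate with vanishing leakage. We first compute the optimal rate for every fixed positive leakage; it tends to $h_*=\min_xH(Y|X=x)$ as the leakage tends to zero. We then determine how small the leakage can be. For almost every channel and every rate $0\le R<h_*$, its minimum is $\exp(-(E(R)+o(1))n^{|\Y|})$, where $E(R)>0$ is an explicit integral that depends only on $R$ and the alphabet sizes.
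\end{abstract}

\section{Introduction}
A service takes repeated measurements $Y_1,\dots,Y_n$ of a user, Alice. Their distribution depends on an attribute $X$ that Alice does not want disclosed. The service has no random source of its own, so whatever it publishes is a function $Z=f(Y^n)$ of the measurements. If $Z$ has to carry $R$ nats per measurement, how nearly independent of $X$ can it be?

The tradeoff between the utility $I(Y;Z)$ and the leakage $I(X;Z)$ was introduced as the \emph{rate-privacy function} by Asoodeh, Alajaji and Linder \cite{AAL} and as the \emph{privacy funnel} by Makhdoumi et al.\ \cite{funnel}. For randomized filters, the case of zero leakage is well understood. It is known when the utility can be positive \cite{ADAL,CMM}, that its maximum is the value of a linear program \cite{RG}, and when this maximum equals $H(Y|X)$ \cite{CST}.

For deterministic filters, \cite[Theorem 2]{AAL} shows that the leakage can be made to vanish at all rates below
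\[
H^*_\infty(Y|X)=\min_{x,y}\big(-\log P_{Y|X}(y|x)\big).
\]
The proof makes $Z$ nearly uniform under every value of $X$. This is the task of universal random number generation, which goes back to the splitting of type classes by Elias \cite{Elias}. The known generators (see \cite{Hay08,SW} and the references there) already raise the rate to
\[
h_*:=\min_xH(Y|X=x)
\]
and give exponentially small leakage. Above the min-entropy, however, the distance from uniformity cannot decay faster than exponentially, because a single sequence outweighs a whole bin. Its exponents are studied in \cite{Hay13,RC}.

Privacy does not require a uniform output, and we show that this changes the scale of the problem. Let $m=|\X|$ and $k=|\Y|$. Our main result, Theorem~\ref{thm:main}, states that for almost every channel $P_{Y|X}$ and every $0\le R<h_*$, the least leakage $L_n(R)$ of a nonconstant filter of rate at least $R$ satisfies
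\begin{equation}\label{eq:E}
\lim_{n\to\infty}\frac1{n^k}\log\frac1{L_n(R)}
=E(R):=\frac2{m-1}\int\big(H(q)-R\big)^+\,dq_1\cdots dq_{k-1},
\end{equation}
where $q$ ranges over the distributions on $\Y$. In particular, the full rate $h_*$ is attainable with leakage $e^{-cn^k}$ for some $c>0$. The words ``almost every'' cannot be removed.

The proof is a problem in Diophantine approximation by polynomials whose degree grows with $n$. For fixed degree, the sharp metric results are due to Sprind\v{z}uk \cite{Spr} and to Kleinbock and Margulis \cite{KM}. For growing degree, the results on transcendence type \cite{Nes,Amo,Mik} bound polynomials from below at almost every point, with an unspecified constant in the exponent. To obtain \eqref{eq:E} we need the exact constant, for several linear forms at once, and also for inhomogeneous approximation. We use the chains of sublattices of \cite{KM} in a dimension that grows with $n$. The losses in that argument become negligible once we know that integer polynomials cannot nearly vanish to high order at a typical point. The use of multiplicity bounds in such metric questions appears in the work of Amoroso \cite{Amo}.

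In Section II we set up the problem and find the optimal rate for a fixed leakage, for every channel. Section III contains the lattice estimates. In Section IV we prove \eqref{eq:E} and translate it back into a statement about the rate-privacy function.

\section{Problem Formulation and the Multi-letter Rate-Privacy Function}
Let $\X=\{1,\dots,m\}$ and $\Y=\{1,\dots,k\}$ with $m,k\ge2$, and let $P_X$ have full support. Write $p_x=P_{Y|X}(\cdot|x)$ for the rows of the channel and $h_x=H(p_x)$. Given $X=x$, the observations $Y_1,\dots,Y_n$ are i.i.d.\ with distribution $p_x$. Logarithms are natural. A \emph{filter} is any function $f$ on $\Y^n$, and the multi-letter rate-privacy function is
\[
\tilde g_{n,\eps}(X;Y):=\frac1n\max_{f:\ I(X;f(Y^n))\le\eps}H(f(Y^n)).
\]
For $0\le R<h_*$, the \emph{minimum leakage} at rate $R$ is
\[
L_n(R):=\min\big\{I(X;f(Y^n)):\ f\text{ is nonconstant},\ H(f(Y^n))\ge nR\big\}.
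\]

\begin{remark}
In \cite{AAL} the constraint is written as an equality, the output is nominally limited to $|\Y|$ values, and the factor $1/n$ appears twice. Our definition follows the proof given there, which uses leakage at most $\eps$, exponentially many outputs and one normalization.
\end{remark}

We begin with a fixed leakage, for which the method of types suffices.

\begin{theorem}\label{thm:fixed}
For every $P_{XY}$ and every $\eps>0$,
\[
\lim_{n\to\infty}\tilde g_{n,\eps}(X;Y)=\Gamma(\eps):=\max\EE[S],
\]
where the maximum is over random variables $S$ with values in $\{h_1,\dots,h_m\}$ such that $S\le h_X$ almost surely and $I(X;S)\le\eps$. Moreover, $\lim_{\eps\to0}\Gamma(\eps)=h_*$.
\end{theorem}

\begin{proof}
Let $Z_n$ be the output of an optimal filter and put $S_n=-\frac1n\log P_{Z_n}(Z_n)$, so that $\EE[S_n]=\tilde g_{n,\eps}(X;Y)$. Since $Z_n$ is a function of $Y^n$,
\[
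0\le S_n\le-\frac1n\log\Big(P_X(X)\prod_{i=1}^np_X(Y_i)\Big).
\]
The right side is almost surely bounded by a constant and tends to $h_X$. Take a subsequence along which $\EE[S_n]$ tends to its limit superior and $(X,S_n)$ converges in distribution to some $(X,S')$. Then $S'\le h_X$, and $I(X;S')\le\eps$ by lower semicontinuity. Rounding $S'$ up to the nearest $h_x$ shows that $\limsup_n\EE[S_n]\le\Gamma(\eps)$.

Conversely, mixing an optimal $P_{S|X}$ with the constant $h_*$ gives a feasible $S$ with $I(X;S)<\eps$ and $\EE[S]$ arbitrarily close to $\Gamma(\eps)$. By averaging and convexity we may assume that $P_{S|X}(\cdot|x)$ depends on $x$ only through $p_x$. Fix $0<\delta<1$ and let $Z^*=(S,U)$, where, given $(X,S)$, the variable $U$ is uniform on $\lceil e^{n(1-\delta)S}\rceil$ values. Then $I(X;Z^*)=I(X;S)$ and $H(Z^*)\ge n(1-\delta)\EE[S]$. Given $X=x$, the variable $Z^*$ takes at most $m\lceil e^{n(1-\delta)h_x}\rceil$ values.

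For each type choose a nearest row $p_x$, and divide the type class among the outputs in proportion to $P_{Z^*|X}(\cdot|x)$, with an error of less than one sequence per output. This defines a filter $f$. Suppose $X=x$ and $h_x>0$. Outside an event of exponentially small probability, the chosen row is $p_x$ and the type class has at least $e^{n(1-\delta/2)h_x}$ elements. Hence the conditional distributions of $f(Y^n)$ and $Z^*$ are exponentially close in total variation. If $h_x=0$ they are equal. The output alphabet has size $e^{O(n)}$, so by \cite[Lemma 2.7]{CK} the entropies of $f(Y^n)$ and $Z^*$ differ by $o(1)$, and so do their leakages. Letting $\delta\to0$ gives the lower bound.

Finally, $\Gamma(\eps)\to\Gamma(0)$ by compactness. If $S$ is independent of $X$ and $S\le h_X$, then $S=h_*$.
\end{proof}

Thus the double limit that \cite{AAL} bounds below by $H_\infty^*(Y|X)$ equals $h_*$. The inequality $H_\infty^*(Y|X)\le h_*$ is strict whenever some row of least entropy is not uniform on its support. The rest of the paper concerns the speed at which the leakage can vanish below $h_*$.

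\section{The Lattice of Type Counts}
Put $D=m(k-1)$. We identify a channel with the point $p\in\RR^D$ whose coordinates are $p_x(y)$, $y<k$, and ``almost every'' refers to Lebesgue measure, written $|\cdot|$ for sets. For vectors, $|\cdot|$ is the Euclidean norm. In this section $p$ ranges over all of $[0,1)^D$, with $p_x(k):=1-\sum_{y<k}p_x(y)$; positivity of $p_x(k)$ plays no role.

We use two facts about a Euclidean lattice of rank $j$. By Minkowski's second theorem, the product of its successive minima is at most $j^{j/2}$ times its covolume. By the transference theorem of \cite{Ban}, its covering radius times the length of a shortest nonzero dual vector is at most $j$.

\subsection{Integer Polynomials near a Typical Point}
For a real polynomial $P$ in $D$ variables with Taylor expansion $P(\xi+w)=\sum_\alpha c_\alpha w^\alpha$, define
\[
\|P\|_{\xi,\rho}:=\max_\alpha|c_\alpha|e^{-\rho|\alpha|},\qquad|\alpha|=\alpha_1+\dots+\alpha_D .
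\]
The \emph{size} of a nonzero integer polynomial is $\sigma(P):=\deg P+\log\|P\|_{0,0}$.

Let $P\ne0$ have degree at most $\ell$, where $\ell\ge1$. If $J$ is an axis-parallel cube of side $e^{-\rho}$ containing $\xi$, then for all $\theta>0$
\begin{equation}\label{eq:remez}
\big|\{u\in J:\ |P(u)|<\theta^\ell\|P\|_{\xi,\rho}\}\big|\le4D\,7^D\,\theta\,|J|.
\end{equation}
Indeed, the Remez inequality of \cite{BrG} says that $\sup_J|P|\le(4D|J|/|\omega|)^\ell\sup_\omega|P|$ for measurable $\omega\subset J$. Also $\|P\|_{\xi,\rho}\le7^{D\ell}\sup_J|P|$. To see the latter, rescale $J$ to $[-1,1]^D$, apply Bernstein's bound $\sup_{|z|\le3}|Q(z)|\le7^{\deg Q}\sup_{[-1,1]}|Q|$ in each variable, and use Cauchy's estimates.

We also need Gelfond's inequality \cite[Lemma 1.6.11]{BoG}. After an affine change of variables, it says that if $P=\prod_iP_i$, then
\begin{equation}\label{eq:gelfond}
\Big|\log\|P\|_{\xi,\rho}-\sum_i\log\|P_i\|_{\xi,\rho}\Big|\le D\deg P.
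\end{equation}

The terms of top degree are unchanged by translation, so every nonzero integer polynomial satisfies
\begin{equation}\label{eq:trivial}
\|P\|_{\xi,\rho}\ge e^{-\rho\deg P}.
\end{equation}
The next lemma improves the dependence on $\rho$ at a typical point.

\begin{lemma}\label{lem:mult}
For almost every $\xi\in[0,1)^D$ there are $C>0$ and $0<\gamma\le1$ such that, for all nonzero integer polynomials $P$ and all $\rho\ge1$,
\[
-\log\|P\|_{\xi,\rho}\le C\rho^{1-\gamma}\sigma(P).
\]
\end{lemma}

\begin{proof}
In this proof $C$ may change from line to line and depends only on $\xi$ and $D$. There are at most $(3e^j)^{(j+1)^D}$ polynomials of size at most $j$. Apply \eqref{eq:remez} to each of them on the unit cube, with the norm $\|\cdot\|_{0,0}$, $\ell=j$ and $\theta=\exp(-j^{D+2})$. By the Borel--Cantelli lemma, almost every $\xi$ satisfies
\begin{equation}\label{eq:type}
-\log|P(\xi)|\le C\sigma(P)^{D+3}
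\end{equation}
for all nonconstant integer $P$. Fix such a $\xi$.

We prove the claim for $P\in\ZZ[u_1,\dots,u_d]$ by induction on $d$. The case $d=0$ is trivial. Suppose that it holds for $d-1$ with exponent $\gamma$. By \eqref{eq:gelfond}, the sizes of the irreducible factors of $P$ add up to at most $(D+1)\sigma(P)$. Using \eqref{eq:gelfond} again, we see that it suffices to treat an irreducible $P$ of degree $\ell\ge1$ in $u_d$. Write $\sigma=\sigma(P)$ and $A=-\log\|P\|_{\xi,\rho}$. We may assume $A>0$. Put $r=\lfloor A/(2\rho)\rfloor$.

The resultant $Q$ of $P$ and $\partial P/\partial u_d$ with respect to $u_d$ is a nonzero element of $\ZZ[u_1,\dots,u_{d-1}]$. It is a Sylvester determinant of order $2\ell-1$, so $\sigma(Q)\le C\ell\sigma$. Resultants are invariant under translation, so we may compute $Q$ from the expansion $P=\sum_jP_j\,(u_d-\xi_d)^j$. Here
\[
\|P_j\|_{\xi,\rho}\le\min\{e^{C\sigma},\,e^{-A+j\rho}\}.
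\]
In the column of the Sylvester matrix that belongs to $(u_d-\xi_d)^i$, every nonzero entry is $P_j$ or $jP_j$ for some $j\le i+1$.

Measure the entries in the norm $\sum_\alpha|c_\alpha|e^{-\rho|\alpha|}$. This norm is submultiplicative, and on each entry it exceeds $\|\cdot\|_{\xi,\rho}$ by a factor of at most $(\sigma+1)^D$. Every column sum is then at most $e^{C\sigma}$, and the columns with $i<\min\{r,\ell\}$ have sum at most $e^{C\sigma-A/2}$. The norm of the determinant is at most the product of the column sums. Together with the induction hypothesis for $Q$, this gives
\[
\min\{r,\ell\}\,A\le C\rho^{1-\gamma}\ell\sigma .
\]
If $r\ge\ell$, then $A\le C\rho^{1-\gamma}\sigma$. If $1\le r<\ell$, then $r\ge A/(4\rho)$ and $\ell\le\sigma$, so $A\le C\rho^{1-\gamma/2}\sigma$. If $r=0$, then $A<2\rho$, while $A\le C\sigma^{D+3}$ by \eqref{eq:type}; hence $A\le C\rho^{1-1/(D+3)}\sigma$. The claim follows with the exponent $\min\{\gamma/2,1/(D+3)\}$.
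\end{proof}

\subsection{Covolumes of Sublattices}
Fix a real number $R'<\log k$, possibly negative. For the rest of Section III, $n$ is large, and both the threshold for $n$ and all implied constants depend only on $m$, $k$ and $R'$. Set
\[
\tau=\frac n{\log n},\qquad\nu=\Big\lfloor\frac n{\log^3n}\Big\rfloor,\qquad\rho_0=\lceil\sqrt n\,\rceil\log2 .
\]

\begin{definition}
A point $\xi\in[0,1)^D$ is \emph{regular} (for $n$) if $\|P\|_{\xi,\rho_0}\ge e^{-\rho_0\nu/2}$ for every nonzero integer polynomial with $\sigma(P)\le n\log n$. A half-open dyadic subcube of $[0,1)^D$ is \emph{regular} if it contains a regular point.
\end{definition}

By Lemma~\ref{lem:mult}, almost every point is regular for all large $n$.

We write types as vectors $t$ of $k$ nonnegative integers with sum $n$. Define
\[
T=\{t\ne(0,\dots,0,n):\ H(t/n)\ge R'\},\qquad b_t=e^{n(H(t/n)-R')+\tau},
\]
and let $N\le(n+1)^{k-1}$ be the number of elements of $T$. Then $e^\tau\le b_t\le e^{O(n)}$ on $T$. Passing from a Riemann sum to the integral in \eqref{eq:E}, we get
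\begin{equation}\label{eq:V}
V:=\sum_{t\in T}\log b_t=\Big(\frac{m-1}2E(R')+o(1)\Big)n^k,\qquad E(R')>0.
\end{equation}
For $a\in\RR^T$ put
\[
F_a(q)=\sum_{t\in T}a_tq^t,\qquad\Delta_pa=\big(F_a(p_x)-F_a(p_m)\big)_{x<m}\in\RR^{m-1},
\]
where $q^t=\prod_yq_y^{t_y}$. If a subset of $\Y^n$ consists of $a_t$ sequences of each type $t\in T$, then $F_a(p_x)$ is its probability given $X=x$. Thus $\Delta_pa$ measures what this subset reveals about $X$.

For a parameter $s\ge0$, define two Euclidean norms on $\RR^T$ by
\begin{equation}\label{eq:norm}
\|a\|_\circ^2=\sum_{t\in T}(a_t/b_t)^2,\qquad\|a\|_p^2=\|a\|_\circ^2+e^{2s}|\Delta_pa|^2 .
\end{equation}
For a rational subspace $W\subset\RR^T$, let $\phi_W^\circ$ and $\phi_W(p)$ be the covolumes of $W\cap\ZZ^T$ in these norms. The zero subspace has covolume $1$. Note that $\phi_W^\circ\le\phi_W(p)$ and $\phi^\circ_{\RR^T}=e^{-V}$.

\begin{lemma}\label{lem:indep}
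If $1\le l\le m-1$ and $a^1,\dots,a^l\in\ZZ^T$ are linearly independent, then $\det\big((\Delta_pa^i)_x\big)_{x,i\le l}$ is a nonzero integer polynomial in $p$ of degree at most $mn$.
\end{lemma}

\begin{proof}
The forms $F_{a^1},\dots,F_{a^l}$ and $(q_1+\dots+q_k)^n$ are linearly independent, since only the last contains $q_k^n$. By homogeneity, $F_{a^1},\dots,F_{a^l},1$ are linearly independent functions on the hyperplane $\sum_yq_y=1$. Their matrix of values at suitable points $p_1,\dots,p_l,p_m$ is therefore nonsingular. Subtracting the row of $p_m$ from the other rows gives the stated determinant.
\end{proof}

A general polynomial of degree $n$ can be exponentially smaller than its supremum on most of a cube. The following lemma shows that the relevant covolumes lose only a factor $e^{o(n)}$.

\begin{lemma}\label{lem:good}
Let $s\ge0$, let $W\ne0$ be a rational subspace with $\phi_W^\circ\le1$, and let $J$ be a regular cube of side at most $e^{-\rho_0}$. Then
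\[
\big|\{p\in J:\ \phi_W(p)<e^{-\tau/2}\sup\nolimits_J\phi_W\}\big|=O(n^{-k-1})\,|J|.
\]
\end{lemma}

\begin{proof}
Let $j=\dim W$ and $l=\min\{j,m-1\}$. Let the columns of $U$ form a $\|\cdot\|_\circ$-orthonormal basis of $W$. The entries of $U$ are at most $e^{O(n)}$ in absolute value. By the Cauchy--Binet formula,
\begin{equation}\label{eq:minors}
\phi_W(p)=\phi_W^\circ\,|\Phi(p)|,
\end{equation}
where $\Phi=(\Phi_i)$ lists all minors of $e^s\Delta_pU$, including the empty minor $1$. There are $n^{O(1)}$ of them, and each is a polynomial in $p$ of degree at most $mn$. Fix a regular point $\xi\in J$. All Taylor coefficients of the $\Phi_i$ at $\xi$ are bounded in absolute value by a number $A=e^{ls+O(n)}$.

Let $\lambda_1\le\dots\le\lambda_j$ be the successive minima of $W\cap\ZZ^T$ for $\|\cdot\|_\circ$. We have $\lambda_1\ge e^{-O(n)}$, and Minkowski's theorem gives $\lambda_1^{l-1}\lambda_l^{j-l+1}\le j^{j/2}$. Since $j/(j-l+1)\le l$, it follows that $\lambda_l\le e^{O(n)}$. So $W$ contains $l$ independent integer vectors of $\|\cdot\|_\circ$-norm at most $e^{O(n)}$. Their determinant $G$ from Lemma~\ref{lem:indep} has size $O(n)$. By Cauchy--Binet, $e^{ls}G$ is a linear combination of the $\Phi_i$ with constant coefficients bounded by $e^{O(n)}$. Regularity of $\xi$ and $n=o(\rho_0\nu)$ now give
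\[
\max_i\|\Phi_i\|_{\xi,\rho_0}\ge e^{ls-O(n)}e^{-\rho_0\nu/2}\ge Ae^{-\rho_0\nu}.
\]
As all coefficients are bounded by $A$, this maximum is attained by a term of degree at most $\nu$. If $J$ has side $e^{-\rho}$, where $\rho\ge\rho_0$, the same term shows that
\[
B:=\max_i\|\Phi_i\|_{\xi,\rho}\ge Ae^{-\rho\nu}.
\]
Hence every Taylor term of degree greater than $2\nu$ is bounded on $J$ by $Ae^{-2\rho\nu}\le Be^{-\rho_0\nu}$. Also $\sup_J|\Phi|\le n^{O(1)}B$.

Take a component $\Phi_i$ that attains $B$, and let $\Psi$ be its Taylor polynomial of degree $2\nu$ at $\xi$. Then $\|\Psi\|_{\xi,\rho}=B$. Apply \eqref{eq:remez} to $\Psi$ with $\theta=n^{-k-1}$. Outside a set of measure $O(n^{-k-1})|J|$ we obtain
\[
|\Phi(p)|\ge\big(n^{-2(k+1)\nu}-n^{O(1)}e^{-\rho_0\nu}\big)B\ge e^{-\tau/2}\sup\nolimits_J|\Phi|,
\]
because $\log n=o(\rho_0)$ and $\nu\log n=o(\tau)$.
\end{proof}

We now choose $s$ so that the whole lattice has covolume about one, and check that no sublattice has small covolume throughout a cube of side $e^{-\rho_0}$.

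\begin{lemma}\label{lem:start}
For every regular cube $K$ of side $e^{-\rho_0}$ there is an $s>0$ such that
\begin{equation}\label{eq:s}
\sup\nolimits_K\phi_{\RR^T}=1,\qquad(m-1)s=V+O(n^{3/2}),
\end{equation}
and $\sup_K\phi_W\ge1$ for every rational subspace $W$.
\end{lemma}

\begin{proof}
We start with two observations. First, by \eqref{eq:remez} and \eqref{eq:trivial}, a nonzero integer polynomial $G$ of degree at most $\ell$ satisfies
\begin{equation}\label{eq:half}
|G(p)|\ge e^{-O(\ell\sqrt n)}\quad\text{on at least half of }K.
\end{equation}

Second, there is a constant $c>0$ such that for each $t\in T$, the set $T$ contains a segment
\begin{equation}\label{eq:seg}
\{t+g(e_y-e_{y'}):\ g=0,1,\dots,\lfloor cn\rfloor\},
\end{equation}
where $e_y\ne e_{y'}$ are coordinate vectors. To see this, choose $c<1/(4k)$ so that all distributions within $3c$ of the uniform one, in the maximum norm, have entropy at least $R'$. Let $t_y$ be a smallest and $t_{y'}$ a largest coordinate of $t$. If $t_{y'}-t_y\ge2cn$, the entropy does not decrease along the segment. Otherwise the segment, divided by $n$, stays within $3c$ of the uniform distribution. The points with $g\ge1$ have two nonzero coordinates, so they differ from $(0,\dots,0,n)$. In particular $N\ge cn$.

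\emph{Choice of $s$.} Let $W$ have dimension $j\ge1$, put $l=\min\{j,m-1\}$, and let the columns of $B$ form a basis of $W\cap\ZZ^T$. Then $\phi_W(p)^2$ is the sum of the squares of the $j\times j$ minors of the matrix obtained by stacking $\mathrm{diag}(b_t^{-1})B$ and $e^s\Delta_pB$. By Lemma~\ref{lem:indep}, the first $l$ rows of $\Delta_pB$ are independent over the field $\QQ(p)$ of rational functions. Complete them to a basis of $\QQ(p)^j$ with $j-l$ rows of $B$, indexed by $T'\subset T$. The corresponding minor is $e^{ls}\prod_{t\in T'}b_t^{-1}$ times a nonzero integer polynomial of degree at most $mn$. By \eqref{eq:half},
\begin{equation}\label{eq:lower}
\log\sup\nolimits_K\phi_W\ge ls-\sum_{t\in T'}\log b_t-O(n^{3/2}).
\end{equation}
For $W=\RR^T$, this and \eqref{eq:minors} give
\[
\log\sup\nolimits_K\phi_{\RR^T}=(m-1)s-V+O(n^{3/2})
\]
uniformly in $s\ge0$. The left side is continuous in $s$ and, by \eqref{eq:V}, negative at $s=0$. Hence some $s>0$ satisfies \eqref{eq:s}. Fix it, and let $W$ be a proper nonzero rational subspace, of codimension $i=N-j$.

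\emph{Large codimension.} Suppose $i>cn/2$. If $j\le m-1$, then $T'$ is empty, and the right side of \eqref{eq:lower} is positive because $s$ is of order $n^k$. If $j>m-1$, then $T'$ omits at least $i$ types, each with $\log b_t\ge\tau$. By \eqref{eq:s}, the right side of \eqref{eq:lower} is at least $i\tau-O(n^{3/2})>0$.

\emph{Small codimension.} Suppose $1\le i\le cn/2$. Whenever $T$ contains the points $t+g(e_y-e_{y'})$ for $g=0,\dots,m$, consider the coefficient vector $v(p)\in\ZZ[p]^T$ of the form
\[
q^{\,t-me_{y'}}\prod_{x=1}^m\big(p_x(y')q_y-p_x(y)q_{y'}\big).
\]
This form vanishes at $q=p_1,\dots,p_m$. Hence $\Delta_pv(p)=0$ and $\|v(p)\|_p=O(e^{-\tau})$.

We claim that these vectors, together with $W\cap\QQ^T$, span $\QQ(p)^T$. If not, some nonzero $z\in\QQ(p)^T$ is orthogonal to all of them under the standard pairing. Choose $t$ with $z_t\ne0$, and let $z_0,z_1,\dots$ be the values of $z$ along the segment \eqref{eq:seg}. They satisfy the linear recurrence with the distinct characteristic roots $\zeta_x=p_x(y)/p_x(y')$. So $z_g=\sum_x\mu_x\zeta_x^g$ for some nonzero $\mu\in\QQ(p)^m$.

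The rational vectors of $W$ supported on this segment form a space of dimension at least $cn-i\ge m$. Take $m$ independent ones and read them as coefficient lists of polynomials $Q_1,\dots,Q_m\in\QQ[\zeta]$. Orthogonality to $z$ gives $\sum_x\mu_xQ_r(\zeta_x)=0$ for all $r$, so $\det(Q_r(\zeta_x))=0$. But the $Q_r$ are linearly independent, and the $\zeta_x$ are algebraically independent, being nonconstant functions of disjoint sets of variables. This contradiction proves the claim.

We can therefore choose $i$ of the vectors, $v^1,\dots,v^i$, so that $G=\det(B,v^1,\dots,v^i)$ is a nonzero integer polynomial. Its degree is at most $mi$. The parallelepiped spanned by these $N$ columns has $\|\cdot\|_p$-volume $|G(p)|\phi_{\RR^T}(p)$, so
\[
|G(p)|\,\phi_{\RR^T}(p)\le\phi_W(p)\prod_{r=1}^i\|v^r(p)\|_p .
\]
By \eqref{eq:half} and Lemma~\ref{lem:good}, some $p\in K$ satisfies both $|G(p)|\ge e^{-O(i\sqrt n)}$ and $\phi_{\RR^T}(p)\ge e^{-\tau/2}$. At this point $\log\phi_W(p)\ge i\tau-\tau/2-O(i\sqrt n)>0$.
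\end{proof}

\subsection{Short Vectors and the Covering Radius}
The next lemma is the only result of this section that is used later. Its proof is a dyadic version of the chain construction of \cite{KM}.

\begin{lemma}\label{lem:lattice}
Fix $R'<\log k$. For almost every $p$ there are numbers $s=s_n=(\frac12E(R')+o(1))n^k$ such that, for all large $n$, the norm \eqref{eq:norm} has the following properties.
\begin{enumerate}
\item Every nonzero $a\in\ZZ^T$ satisfies $\|a\|_p\ge e^{-\tau}$.
\item For every $a^*\in\RR^T$ there is an $a\in\ZZ^T$ with $\|a-a^*\|_p\le Ne^\tau$.
\end{enumerate}
\end{lemma}

\begin{proof}
Fix a regular cube $K$ of side $e^{-\rho_0}$ and take $s$ from Lemma~\ref{lem:start}. To each dyadic cube $J\subset K$ we attach a chain $\mathcal C(J)$ of rational subspaces, ordered by inclusion. Let $\mathcal C(K)=\{0,\RR^T\}$. If $J$ is a child of $J'$, start from $\mathcal C(J')$ and add subspaces $W$ with $\sup_J\phi_W<1$, one at a time, for as long as this is possible while keeping a chain. By this maximality, and by Lemma~\ref{lem:start} when $J=K$,
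\begin{equation}\label{eq:chain}
W\notin\mathcal C(J)\ \text{ and }\ \mathcal C(J)\cup\{W\}\text{ is a chain}\quad\Longrightarrow\quad\sup\nolimits_J\phi_W\ge1 .
\end{equation}

Suppose that $W$ is added at a regular cube $J$ with parent $J'$. Then $\phi_W^\circ\le1$, and $\sup_{J'}\phi_W\ge1$ by \eqref{eq:chain}. Call the points of $J$ with $\phi_W<e^{-\tau/2}$ \emph{bad}. By Lemma~\ref{lem:good} applied to $J'$, they have measure $O(n^{-k-1})|J|$. Also call the points of $K$ with $\phi_{\RR^T}<e^{-\tau/2}$ bad; they have measure $O(n^{-k-1})|K|$.

At most $N$ subspaces are added along the cubes containing any given point. So the sum of $|J|$ over all pairs $(J,W)$ as above is at most $N|K|$. The bad points of $K$ therefore have measure $O(Nn^{-k-1})|K|=O(n^{-2})|K|$. Sum over $K$ and apply the Borel--Cantelli lemma. It follows that almost every $p$ is regular and not bad for all large $n$. Fix such $p$ and $n$, and take the $s$ of the cube $K$ containing $p$. It has the stated size by \eqref{eq:V} and \eqref{eq:s}.

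As $J$ shrinks to $p$, the chains $\mathcal C(J)$ stabilize to a chain $0=W_0\subset\dots\subset W_r=\RR^T$. Its members satisfy $e^{-\tau/2}\le\phi_{W_i}(p)\le1$. By \eqref{eq:chain} and continuity, every rational $W$ with $W_{i-1}\subset W\subset W_i$ satisfies $\phi_W(p)\ge e^{-\tau/2}$.

Given a nonzero $a\in\ZZ^T$, let $W_i$ be the first member of the chain that contains $a$, and put $W=W_{i-1}+\RR a$. Then
\[
e^{-\tau/2}\le\phi_W(p)\le\phi_{W_{i-1}}(p)\,\|a\|_p\le\|a\|_p,
\]
which proves the first property.

Given a nonzero linear functional $z$ that is integral on $\ZZ^T$, let $W_i$ be the first member on which $z$ does not vanish, and put $W=W_i\cap\ker z$. Let $v$ complete a basis of $W\cap\ZZ^T$ to a basis of $W_i\cap\ZZ^T$. The $\|\cdot\|_p$-distance from $v$ to $W$ is $\phi_{W_i}(p)/\phi_W(p)\le e^{\tau/2}$, and $|z(v)|\ge1$. So $z$ has dual norm at least $e^{-\tau/2}$. The second property now follows from the transference theorem.
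\end{proof}

\section{Minimum Leakage vs.\ the Rate-Privacy Function}
\subsection{Asymptotics of $L_n(R)$}
We can now prove the main result. The first property in Lemma~\ref{lem:lattice} gives the converse, and the second gives the filter.

\begin{theorem}\label{thm:main}
For almost every channel $P_{Y|X}$, the following holds for every $P_X$ of full support and every $0\le R<h_*$:
\[
\lim_{n\to\infty}\frac1{n^k}\log\frac1{L_n(R)}=E(R)=\frac2{m-1}\int\big(H(q)-R\big)^+\,dq_1\cdots dq_{k-1}.
\]
\end{theorem}

\begin{proof}
Almost every channel has positive entries and distinct rows, and satisfies Lemma~\ref{lem:lattice} for all rational $R'<\log k$. Fix such a channel. The size $\binom nt$ of a type class lies between $(n+1)^{-k}e^{nH(t/n)}$ and $e^{nH(t/n)}$ \cite{CK}.

\emph{Converse.} Take a rational $R'<R$, with the corresponding $T$ and $s$. A nonconstant filter with output entropy at least $nR$ partitions $\Y^n$ into at least $\max\{2,e^{nR}\}$ nonempty bins. At least $e^{nR}/2$ of them do not contain the sequence $(k,\dots,k)$. By averaging, one of these has type counts $a_t$ with
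\[
\sum_t\frac{a_t}{\binom nt}\le2(n+1)^ke^{-nR},\qquad\text{and hence}\qquad a_t\le2(n+1)^ke^{n(H(t/n)-R)} .
\]
For large $n$ this forces $a_t=0$ when $H(t/n)<R'$. So $a$ is a nonzero element of $\ZZ^T$, and
\[
\|a\|_\circ\le n^{O(1)}e^{-n(R-R')}\le\tfrac12e^{-\tau}.
\]
By Lemma~\ref{lem:lattice}, $|\Delta_pa|\ge\frac12e^{-s-\tau}$. Thus, for some $x$, the probability of this bin given $X=x$ differs from its unconditional probability by at least $e^{-s-\tau}/(4\sqrt m)$. Pinsker's inequality gives
\[
L_n(R)\ge e^{-2s-O(n)}=e^{-(E(R')+o(1))n^k}.
\]
Let $R'$ increase to $R$ and use the continuity of $E$.

\emph{Achievability.} Take $R<R_1<R'<h_*$ with $R'$ rational, and take the corresponding $T$ and $s$. Choose $0<\eta<1$ with $(1-\eta)R_1>R$, and put $M=\lceil e^{nR_1}\rceil$.

We first find real type counts that reveal nothing. Partition $T$ into $T_1,\dots,T_m$ by assigning each $t$ to a row nearest to $t/n$. The rows are distinct and have entropy greater than $R'$. By the law of large numbers, the matrix
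\[
\Pi_{xx'}=\sum_{t\in T_{x'}}\binom ntp_x^t
\]
therefore tends to the identity. So the system $\Pi w=(1-\eta,\dots,1-\eta)$ has a solution with $w_x=1-\eta+o(1)$ for every $x$. Define $a^*_t=w_x\binom nt/M$ for $t\in T_x$. Then $F_{a^*}(p_x)=(1-\eta)/M$ for all $x$, and so $\Delta_pa^*=0$.

Lemma~\ref{lem:lattice} provides $a\in\ZZ^T$ with
\[
|\Delta_pa|\le Ne^{\tau-s},\qquad|a_t-a_t^*|\le Ne^\tau b_t\le e^{-n(R'-R_1)+o(n)}\,\frac1M\binom nt .
\]
Hence $Ma_t=(1-\eta+o(1))\binom nt$ uniformly on $T$, and in particular $0\le Ma_t\le\binom nt$ for large $n$. We can thus form $M$ disjoint bins, each with exactly $a_t$ sequences of every type $t\in T$. Let $Z$ be the index of the bin that contains $Y^n$, and let $Z=0$ if there is none. Then
\[
P_{Z|X}(z|x)=F_a(p_x)=\frac{1-\eta+o(1)}M\quad(1\le z\le M),\qquad P_{Z|X}(0|x)=\eta+o(1).
\]
It follows that $H(Z)\ge(1-\eta-o(1))nR_1>nR$. For every $z$, including $0$, the numbers $P_{Z|X}(z|x)$ differ from one another by at most $2M|\Delta_pa|$. Bounding relative entropy by the $\chi^2$-divergence, we get
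\[
I(X;Z)\le\sum_{x,z}P_X(x)\frac{\big(P_{Z|X}(z|x)-P_Z(z)\big)^2}{P_Z(z)}\le e^{-2s+O(n)}=e^{-(E(R')+o(1))n^k}.
\]
Let $R'$ decrease to $R$.
\end{proof}

The output of this filter is far from uniform, since the symbol $0$ has probability about $\eta$. That symbol absorbs the sequences of low empirical entropy, which limit the accuracy of random number generators. Its probability is balanced across the values of $X$ as soon as those of the other symbols are.

\subsection{From $L_n(R)$ to $\tilde g_{n,\eps}(X;Y)$}
The function $E$ is continuous and strictly decreasing on $[0,\log k]$, with $E(\log k)=0$. Inverting it gives the rate-privacy function at super-exponentially small leakage.

\begin{theorem}\label{thm:rate}
For almost every channel, every $P_X$ of full support and every $\beta>0$, the following holds with $\eps_n=e^{-\beta n^k}$. If $\beta\le E(0)$, then
\[
\lim_{n\to\infty}\tilde g_{n,\eps_n}(X;Y)=\min\{h_*,\,E^{-1}(\beta)\}.
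\]
If $\beta>E(0)$, then $\tilde g_{n,\eps_n}(X;Y)=0$ for all large $n$.
\end{theorem}

\begin{proof}
Let $\beta\le E(0)$. By Theorem~\ref{thm:main}, for large $n$ we have $L_n(R)\le\eps_n$ if $0\le R<\min\{h_*,E^{-1}(\beta)\}$, and $L_n(R)>\eps_n$ if $E^{-1}(\beta)<R<h_*$. By Theorem~\ref{thm:fixed}, the limit superior of $\tilde g_{n,\eps_n}(X;Y)$ is at most $h_*$. This proves the first statement. If $\beta>E(0)$, then $L_n(0)>\eps_n$ for large $n$, so only constant filters meet the constraint.
\end{proof}

Distinct rows force $h_*<\log k$, and hence $E(h_*)>0$. So a leakage as small as $\exp(-E(h_*)n^k)$ costs nothing in rate.

\begin{example}\label{ex:binary}
\emph{Let $X$ and $Y$ be binary. The binary entropy function has integral $1/2$ over $[0,1]$, so $E(0)=1$. For almost every channel, the least leakage of any nonconstant function of $Y^n$ is therefore $e^{-(1+o(1))n^2}$.}

\emph{Now let $p_1$ and $p_2$ be Bernoulli distributions with parameters $1/2$ and $1/3$. A nonempty proper subset of $\Y^n$ has conditional probabilities $u/2^n$ and $v/3^n$ for integers $u,v$ with $0<u<2^n$. These are unequal, so they differ by at least $6^{-n}$. By Pinsker's inequality, $L_n(0)$ is at least a positive constant times $36^{-n}$. Hence Theorems~\ref{thm:main} and~\ref{thm:rate} do not extend to every channel.}
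\end{example}

\section{Conclusion}
We computed the multi-letter rate-privacy function of deterministic filters at every fixed positive leakage, for every channel. For almost every channel we also determined the minimum leakage at each rate below $\min_xH(Y|X=x)$. Its logarithm is of order $n^{|\Y|}$, and the leading constant is given by \eqref{eq:E}. The filters that attain this constant use exact knowledge of the channel and a close vector in a lattice of growing dimension. We leave open whether they can be found efficiently, and which channels are exceptional.

\end{document}
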